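# Preference-based Pure Exploration: A Short Proof of the Sample Complexity of PreTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shukla and Basu (2024) study exact identification of the Pareto optimal arms of a bandit whose vector rewards are ordered by a cone. Their main theorem bounds the asymptotic sample complexity of their algorithm, PreTS, by a convexified characteristic time. We give a short proof based on one extrapolation inequality for the KL divergence and one integrable random time. The proof gives equality and allows unbounded means. It also applies without convexification, where it yields an asymptotically optimal algorithm. The accompanying lower bound is false as printed, so we give a counterexample and prove the corrected bound.

## 1 Introduction

A clinical trial may score each treatment on several outcomes, such as efficacy and safety. When no treatment wins on all of them, the trial should report those that no competitor dominates, while enrolling few patients.

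This is a fixed-confidence bandit problem with $K$ arms and rewards in $\mathbb R^L$. Shukla and Basu (2024), hereafter SB, encode the comparison of rewards by a cone and call the problem Preference-based Pure Exploration (PrePEx). Their analysis culminates in their Theorem 5.2, which states that Preference-based Track-and-Stop (PreTS) satisfies
$$\lim_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}\le \overline T(M).$$
Here $\overline T(M)$ is a convex relaxation of the characteristic time in their lower bound, Theorem 3.1. Their argument uses Berge's theorem, a metric on Pareto fronts, concentration in that metric, and convergence of the optimal allocations. We ask:

*How much of this machinery does the sample complexity of PreTS need?*

None of it is needed. Our contributions are as follows.

**1. Lower Bound for PrePEx.** SB's Theorem 3.1 cannot be proved as printed, since it fails on two Gaussian arms (Proposition 3.1). We prove the standard bound that should replace it (Theorem 3.1).

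**2. Stability of the Payoff.** A short inequality controls a perturbation of the mean against all alternatives at once (Lemma 4.1). It supplies the continuity that PreTS needs (Theorem 4.1).

**3. Sample Complexity Analysis.** We prove SB's Theorem 5.2 with equality whenever its right side is finite, and the same statement for the exact characteristic time (Theorem 5.1). The complete proof is in Appendices B.1, B.2 and D. The only tail bound it uses is Chernoff's, at a fixed sample size.

### 1.1 Related Works

Track-and-Stop and its lower bound are due to Garivier and Kaufmann (2016), building on Kaufmann et al. (2016). Degenne and Koolen (2019) prove optimality for all single-answer problems in one-parameter families. They use Berge's theorem and an extension of it, hemicontinuity and convexity of the set of optimal allocations, and concentration events indexed by a horizon. Crepon et al. (2024) apply this framework to Pareto sets, and Das et al. (2025) restate and build on SB's lower bound. Xue et al. (2026) obtain matching bounds for general orders and Gaussian rewards with identity covariance. The optimality of Track-and-Stop is thus known in these settings, and our contribution is the proof.

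The closest argument is that of Poiani et al. (2025), itself inspired by Degenne et al. (2019). We take from it the idea of following the *values* of the allocations, so that the allocations need not converge. That analysis assumes sub-Gaussian arms and bounded means, uses a deviation inequality for adaptively sampled KL sums, and carries several error terms. Our proof dispenses with all of these, but does not give their explicit finite-$\delta$ bounds.

Other ingredients are classical. Random times after which the estimates stay accurate appear in Chernoff (1959), Qin et al. (2017), and Lattimore and Szepesvári (2020, Chapter 33). Lemma 4.1 comes from a standard identity for Bregman divergences (see Banerjee et al., 2005); the simplification lies in applying it at an extrapolated point. Our correctness proof is the method of mixtures (Robbins, 1970; Kaufmann and Koolen, 2021).

## 2 Preference-based Pure Exploration Problem

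**Notations.** We write $\Delta_K$ for the simplex, $e_1,\dots,e_K$ for its vertices, $X_k$ for column $k$ of a matrix $X$, and $\|\cdot\|$ for the maximum norm. Throughout, $K\ge2$.

**PrePEx: Problem Formulation.** At round $t$ the learner pulls an arm $k_t$ and observes an independent reward with law $P_{M_{k_t}}$. After $t$ rounds, $N_t=(N_{k,t})_k$ is the vector of counts and $\hat M_t$ is the matrix of empirical means.

**Assumption 2.1 (Exponential Family).** The laws $(P_x)_{x\in\mathcal X}$ form a regular, minimal, natural exponential family on $\mathbb R^L$, indexed by the mean. The instance $M$ lies in $\mathcal M=B^K$, where $B\subseteq\mathcal X$ is convex with non-empty interior.

This covers independent objectives from one-parameter families, and Gaussians with known covariance. SB take $B$ to be a compact box. We also allow $B=\mathcal X$.

Write the densities as $\exp(\theta_x^\top R-\psi(\theta_x))$. The set $\mathcal X$ is open and convex, and the KL divergence is the continuous function
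$$d(x,y)=(\theta_x-\theta_y)^\top x-\psi(\theta_x)+\psi(\theta_y).\tag{1}$$

Let $d_z(x,y)$ be the KL divergence between the laws of $z^\top R$ under $P_x$ and $P_y$. This is SB's $d_{\rm KL}(z^\top x,z^\top y)$, and $0\le d_z\le d$ by data processing. SB treat these projected laws as a natural exponential family, as they are for Gaussians. Then, as in (1), each $D\in\{d\}\cup\{d_z:z\ne0\}$ satisfies
$$x\mapsto D(x,y)-D(x,y')\ \text{ is affine, for all } y,y'.\tag{2}$$
We adopt this premise for statements about $d_z$. Appendix B.4 removes it when $B$ is compact.

**Definition 2.1 (Order).** Let $\mathcal C$ be a closed convex cone that has non-empty interior and contains no line. A vector $y$ *dominates* $x$ if $y\neq x$ and $z^\top x\le z^\top y$ for all $z\in\mathcal C$.

This is the description of the order used in SB's formulas. To order by $y-x\in\mathcal C$ instead, replace $\mathcal C$ by its dual cone throughout.

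**Definition 2.2 (Pareto Optimality).** For $X\in\mathbb R^{L\times K}$, let $\mathcal P(X)$ be the set of arms whose column is dominated by no other column. Fix a compact policy set $\Pi\subseteq\Delta_K$ containing the vertices. Let $\Pi^*(X)$ be the set of $\pi\in\Pi$ such that $X\pi$ is dominated by no $X\pi'$ with $\pi'\in\Pi$.

Both sets are non-empty, as one sees by maximising in a direction $z\in\operatorname{int}\mathcal C$.

**Definition 2.3 (Correctness).** An algorithm with stopping time $\tau$ and output $\hat{\mathcal P}$ is *$(1-\delta)$-correct* if $\mathbb P_M(\tau<\infty,\ \hat{\mathcal P}\ne\mathcal P(M))\le\delta$ for all $M\in\mathcal M$.

## 3 Lower Bound on Sample Complexity

A correct algorithm must rule out every instance with a different Pareto set. For $w\in\mathbb R_+^K$ and $X\in\mathcal X^K$, define the *exact payoff* and its characteristic time by
$$V(w,X)=\inf_{\lambda\in\mathcal M:\ \mathcal P(\lambda)\ne\mathcal P(X)}\ \sum_k w_k\,d(X_k,\lambda_k),\qquad T(M)^{-1}=\sup_{w\in\Delta_K}V(w,M).$$
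The infimum is over a non-empty set, since both $\{1\}$ and $\{1,\dots,K\}$ occur as Pareto sets in $\mathcal M$.

**Theorem 3.1 (Lower Bound).** *For $0<\delta<1/2.4$ and $M\in\mathcal M$, every $(1-\delta)$-correct algorithm satisfies*
$$\mathbb E_M[\tau]\ge T(M)\log\frac1{2.4\delta}.$$

*Proof Intuition.* The expected log-likelihood ratio against each alternative must reach $\log(1/(2.4\delta))$. Appendix A.1 gives this standard argument in full.

### 3.1 The Scalarised Bound for Gaussians

SB's characteristic time uses $d_z$ and takes an infimum over $z\in\mathcal C$. The choice $z=0$ makes this time infinite on every instance. A natural repair excludes $z=0$ and uses the same $z$ in the cost and in the constraint:
$$\widetilde T(M)^{-1}=\sup_{w\in\Delta_K}\ \inf\ \sum_k w_k\,d_z(M_k,\lambda_k).$$
The infimum is over $\pi^*\in\Pi^*(M)$, $\pi\in\Pi\setminus\{\pi^*\}$, $z\in\mathcal C\setminus\{0\}$ and $\lambda\in\mathcal M\setminus\{M\}$ with $z^\top\lambda(\pi-\pi^*)=0$. Both changes can only weaken the claimed lower bound. It still fails.

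**Proposition 3.1.** *Let $P_x=\mathcal N(x,\Sigma)$.*

1. *Take $K=L=2$, $\Sigma=I$, $\mathcal C=\mathbb R_+^2$, $B=[-2,2]^2$, $M_1=(1,0)$ and $M_2=(0,1)$. Then $\widetilde T(M)=\infty$, whereas $T(M)=8$. For every $\delta\in(0,1)$, some $(1-\delta)$-correct algorithm has $\mathbb E_M[\tau]<\infty$.*
2. *If $B=\mathbb R^L$ and $M$ has a single Pareto optimal arm, then Theorem 3.1 holds with $\widetilde T(M)$ in place of $T(M)$.*

## 4 Algorithm Design: PreTS

### 4.1 Convex Relaxation and Stability of the Payoff

For $\pi^*\in\Pi$, let
$$H_{\pi^*}=\{\lambda\in\mathbb R^{L\times K}:\ z^\top\lambda(\pi-\pi^*)=0\text{ for some }\pi\in\Pi\setminus\{\pi^*\},\ z\in\mathcal C\setminus\{0\}\}.$$
With $\operatorname{ch}$ denoting the convex hull, SB's *relaxed payoff* is
$$\overline V(w,X)=\inf_{\pi^*\in\Pi^*(X)}\ \inf_{\lambda\in\operatorname{ch}(H_{\pi^*}\cap\mathcal M)}\ \inf_{z\in\mathcal C\setminus\{0\}}\ \sum_k w_k\,d_z(X_k,\lambda_k).$$
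Set $\overline T(M)^{-1}=\sup_{w\in\Delta_K}\overline V(w,M)$. We exclude $z=0$ because otherwise $\overline T\equiv\infty$ and their Theorem 5.2 says nothing. The proofs are unchanged if the hull is replaced by its closure in $\mathcal M$.

We treat both payoffs together. Each $F\in\{V,\overline V\}$ has the form
$$F(w,X)=\inf_{(\lambda,D)\in\mathcal A(X)}\sum_k w_k\,D(X_k,\lambda_k),\tag{3}$$
where the non-empty set $\mathcal A(X)$ depends on $X$ only through $\mathcal P(X)$ or $\Pi^*(X)$. Hence $F(\cdot,X)$ is finite, non-negative, non-decreasing, positively homogeneous, concave and upper semicontinuous. In particular, it attains its maximum on $\Delta_K$.

**Lemma 4.1 (Extrapolation).** *For every $m\in\mathcal X$ and $\eta\in(0,1)$, there is a neighbourhood $U$ of $m$ such that*
$$D(x',y)\ge(1-\eta)D(x,y)-\eta$$
*for all $x,x'\in U$, all $y\in B$ and all $D\in\{d\}\cup\{d_z:z\ne0\}$.*

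The neighbourhood does not depend on $y$ or $D$. The inequality therefore survives the infimum in (3), whatever the shape of the alternative set.

**Theorem 4.1 (Stability).** *Let $F\in\{V,\overline V\}$ and $M\in\mathcal M$, with $v=\max_{w\in\Delta_K}F(w,M)>0$. For every $\varepsilon>0$ there is $r>0$ such that*
$$|F(w',X)-F(w,M)|\le\varepsilon$$
*whenever $w,w'\in\Delta_K$, $\|w'-w\|\le r$ and $\|X-M\|\le r$.*

*Discussion: Cost of Convexification.* Appendix B.3 shows that $T(M)\le\overline T(M)$, and that $\overline T(M)=\infty$ whenever two arms are Pareto optimal. This is why we analyse $V$ as well as $\overline V$.

### 4.2 Algorithm: Preference-based Track-and-Stop

PreTS with payoff $F$ has three components. All choices are made measurably. Whenever the current estimate is undefined or outside $\mathcal X^K$, the algorithm uses the uniform allocation and does not stop.

**1. Sampling Rule.** Choose $w_t\in\arg\max_{w\in\Delta_K}F(w,\hat M_{t-1})$. Pull arms by any rule that does not depend on $\delta$ and guarantees, for a constant $c>0$ and all $t$,
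$$\min_kN_{k,t}\ge\frac{\sqrt t}{c}-c,\qquad\Big\|N_t-\sum_{s\le t}w_s\Big\|\le c\sqrt t.\tag{4}$$
SB's pseudocode omits forced exploration, but their proof invokes both bounds, so we make (4) part of the definition. Appendix C.1 verifies it for an explicit rule.

**2. Stopping Rule.** Stop at $\tau_\delta=\inf\{t:F(N_t,\hat M_t)\ge\beta(t,\delta)\}$.

Call a threshold *admissible* if $\beta(t,\delta)=b(\delta)+\xi_t$, where:

- $b(\delta)\ge0$ and $b(\delta)/\log(1/\delta)\to1$ as $\delta\to0$;
- $\xi_t\ge0$ does not depend on $\delta$, and for each $\varepsilon>0$ we have $\xi_t\le\varepsilon t$ from some integrable random time onwards.

SB's threshold is admissible. It has $\xi_t=3\sum_k\log(1+\log N_{k,t})\le3K\log(1+\log t)$ and $b(\delta)=K\mathcal T(\log(1/\delta)/K)$, where their function $\mathcal T$ satisfies $\mathcal T(x)\sim x$ as $x\to\infty$.

**3. Recommendation Rule.** Return $\mathcal P(\hat M_{\tau_\delta})$.

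The sample complexity theorem does not use correctness, and we do not revisit the correctness of SB's threshold. For the exact payoff, the following threshold suffices.

**Theorem 4.2 (Correctness).** *Let $\rho$ be a probability measure with full support on $\mathcal X^K$. The threshold given by*
$$b(\delta)=\log\frac1\delta,\qquad\xi_t=-\log\int\exp\Big(-\sum_kN_{k,t}\,d(\hat M_{k,t},X_k)\Big)\rho(\mathrm dX)$$
*is admissible, and it makes PreTS with payoff $V$ a $(1-\delta)$-correct algorithm.*

## 5 Upper Bound on Sample Complexity

We let the sampling rule run forever, so that all the $\tau_\delta$ are defined on one sample path. Concentration enters only through the next lemma.

**Lemma 5.1 (Last Exit Time).** *For every $r>0$ there is an integrable random integer $S$ such that $\|\hat M_t-M\|\le r$ for all $t\ge S$.*

**Theorem 5.1 (Sample Complexity of PreTS).** *Let $F\in\{V,\overline V\}$ and $M\in\mathcal M$, with $v=\max_{w\in\Delta_K}F(w,M)>0$. With any admissible threshold, PreTS with payoff $F$ has $\mathbb E_M[\tau_\delta]<\infty$ and*
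$$\lim_{\delta\to0}\frac{\mathbb E_M[\tau_\delta]}{\log(1/\delta)}=\frac1v.$$

*Proof Sketch.* After time $S$, every $w_t$ has nearly optimal value at $M$. By concavity, their average eventually does too. The stopping statistic is then close to $vt$ from a constant multiple of $S$ onwards. The full proof is in Appendix D.2.

**Consequences.** *First*, the case $F=\overline V$ gives SB's Theorem 5.2, since $1/v=\overline T(M)$ and nothing is claimed when $\overline T(M)=\infty$. *Second*, the case $F=V$ and Theorem 4.2 give a correct algorithm whose constant is $T(M)\le\overline T(M)$. By Theorem 3.1, no correct algorithm has a smaller constant.

## 6 Conclusion and Future Works

The sample complexity of PreTS follows from stability of the payoff, concavity in the allocation, and an integrable last exit time. The cone enters the argument only in checking that the answer is locally constant. We make no claim about computational cost, and evaluating $V$ efficiently for general cones is a natural next question.

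# Appendix

## A Proofs of Lower Bounds

### A.1 Proof of Theorem 3.1

Assume $\mathbb E_M[\tau]<\infty$, and fix $\lambda\in\mathcal M$ with $\mathcal P(\lambda)\ne\mathcal P(M)$. Let $\ell$ be the log-likelihood ratio of $M$ against $\lambda$ at time $\tau$. The event $A=\{\tau<\infty,\ \hat{\mathcal P}=\mathcal P(M)\}$ has $\mathbb P_M(A)\ge1-\delta$ and $\mathbb P_\lambda(A)\le\delta$.

Put $q=(1-\delta)/\delta>1$, and let $Y=q$ on $A$ and $Y=1/q$ elsewhere. A change of measure gives
$$\mathbb E_M[Ye^{-\ell}]\le\mathbb E_\lambda[Y]\le q\delta+(1-\delta)/q=1.$$
By Wald's identity and Jensen's inequality,
$$\sum_k\mathbb E_M[N_{k,\tau}]\,d(M_k,\lambda_k)=\mathbb E_M[\ell]\ge\mathbb E_M[\log Y]\ge(1-2\delta)\log q.$$
The infimum of the left side over $\lambda$ is $V(\mathbb E_M[N_\tau],M)\le\mathbb E_M[\tau]/T(M)$.

It remains to check that $g(\delta)=\log(1/\delta)-(1-2\delta)\log q$ is at most $\log2.4$. Its derivative $2\log q-1/(1-\delta)$ is decreasing, is positive at $0.3$, and lies in $(-0.12,0)$ at $1/3$. Hence $g\le g(1/3)+0.12/30<0.872<\log2.4$. ∎

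### A.2 Proof of Proposition 3.1

**Part 1.** Take $z=(1,1)$, $\pi^*=e_1$, $\pi=e_2$ and $\lambda_1=\lambda_2=(\frac12,\frac12)$. The constraint holds, and $z^\top\lambda_k=z^\top M_k$ for both arms. The cost is zero for every $w$, so $\widetilde T(M)=\infty$.

The Pareto set changes only if one arm dominates the other. By symmetry, suppose that $\lambda_2$ dominates $\lambda_1$. Their first coordinates satisfy $a_1\le a_2$, so for $w\in\Delta_2$ the cost is at least
$$\tfrac12\big(w_1(1-a_1)^2+w_2a_2^2\big)\ge\tfrac12w_1w_2.$$
Equality holds when $a_1=a_2=w_1$ and the second coordinates are unchanged. Thus $T(M)=8$, and Theorems 4.2 and 5.1 supply the algorithm.

With two arms, $\Pi^*(X)$ consists of the policies supported on $\mathcal P(X)$. The example therefore also applies when the task is to return one Pareto optimal policy, or all of them.

**Part 2.** A sole Pareto optimal arm dominates all other arms. So, if $\mathcal P(M)=\{1\}$, then $\Pi^*(M)=\{e_1\}$. For any feasible $(\pi,z,\lambda)$, set
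$$\lambda'_k=M_k+\frac{z^\top(\lambda_k-M_k)}{z^\top\Sigma z}\,\Sigma z.$$
Then $z^\top\lambda'=z^\top\lambda$ and $d(M_k,\lambda'_k)=d_z(M_k,\lambda_k)$. The constraint gives $z^\top\lambda'_j\ge z^\top\lambda'_1$ for some $j\ne1$.

Replace $\lambda'_1$ by $\lambda'_1-\eta z$ with $\eta>0$. Arm $1$ now fails to dominate arm $j$, so the Pareto set differs from $\{1\}$. Letting $\eta\to0$ gives $V(w,M)\le\sum_kw_kd_z(M_k,\lambda_k)$. Hence $\widetilde T(M)\le T(M)$. ∎

## B Proofs of the Analytical Properties

### B.1 Proof of Lemma 4.1

Let $u=x+(x'-x)/\eta$, so that $x'=(1-\eta)x+\eta u$. If $U$ is small enough, then $u\in\mathcal X$ and $d(u,x)\le1$ for all $x,x'\in U$. By (2), the function $f=D(\cdot,y)-D(\cdot,x)$ is affine. Since $0\le D\le d$,
$$D(x',y)\ge f(x')=(1-\eta)f(x)+\eta f(u)\ge(1-\eta)D(x,y)-\eta.\qquad∎$$

### B.2 Proof of Theorem 4.1

The relaxed payoff needs one geometric fact.

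**Lemma B.1.** *Let $\pi^*\in\Pi^*(M)$, and let $U$ be a convex set that contains $M$ and misses $H_{\pi^*}$. Then $\pi^*$ is a vertex $e_i$, and every $X\in U$ has $\Pi^*(X)=\{e_i\}$ and $\mathcal P(X)=\{i\}$.*

*Proof.* For $\pi\ne\pi^*$, the continuous function $z^\top X(\pi^*-\pi)$ has no zero on the convex set $U\times(\mathcal C\setminus\{0\})$. Its sign is therefore constant. The sign is positive, since otherwise $M\pi$ would dominate $M\pi^*$. So $\pi^*$ strictly beats every other policy in every direction, throughout $U$. An average of vertices cannot strictly beat all of them, so $\pi^*$ is a vertex. ∎

*Proof of Theorem 4.1.* Let $F_M(w,X)$ be the expression (3) with $\mathcal A(M)$ in place of $\mathcal A(X)$.

**Step 1: Moving the means.** Sum Lemma 4.1 with weights $w\in\Delta_K$ and take the infimum over $\mathcal A(M)$. This gives $F_M(w,X')\ge(1-\eta)F_M(w,X)-\eta$ for all $X,X'$ near $M$. Taking each of the two matrices in turn to be $M$, we obtain
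$$|F_M(w,X)-F(w,M)|\le\frac{\eta(v+1)}{1-\eta}.$$
Thus $F_M(\cdot,X)\to F(\cdot,M)$ uniformly on $\Delta_K$ as $X\to M$.

**Step 2: The alternatives do not change.** If $F=V$, let $H=\{\lambda\in\mathbb R^{L\times K}:\mathcal P(\lambda)\ne\mathcal P(M)\}$. Otherwise, let $H=H_{\pi^*}$ for some $\pi^*\in\Pi^*(M)$. For $X\in H\cap\mathcal M$, the choice $\lambda=X$ gives $F_M(\cdot,X)=0$. Since $v>0$, Step 1 yields an open ball $U$ around $M$ that misses $H\cap\mathcal M$.

To allow $M$ on the boundary of $\mathcal M$, let $X^0$ have all columns equal to one point of $\operatorname{int}B$. For $0<s<1$, the map $\phi(X)=(1-s)X+sX^0$ preserves $H$. For small $s$, it sends $M$ into $U\cap\operatorname{int}\mathcal M$. Hence $\phi^{-1}(U\cap\operatorname{int}\mathcal M)$ is a convex neighbourhood of $M$ that misses $H$.

On this neighbourhood $\mathcal A(X)=\mathcal A(M)$, by the definition of $H$ or by Lemma B.1. So $F=F_M$ near $M$.

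**Step 3: Moving the weights.** Every $w'\in\Delta_K$ close enough to $w$ satisfies $w'\ge(1-\eta)w$ coordinatewise, and so $F(w',M)\ge(1-\eta)F(w,M)$. Thus $F(\cdot,M)$ is lower as well as upper semicontinuous, and hence uniformly continuous on $\Delta_K$. Together with Steps 1 and 2, this proves the theorem. ∎

### B.3 Cost of Convexification

Let $M,\lambda\in\mathcal M$ have different Pareto sets, and let $\pi^*\in\Pi^*(M)$. By Lemma B.1, the segment from $M$ to $\lambda$ contains some $\lambda'\in H_{\pi^*}\cap\mathcal M$.

If $y'=(1-s)x+sy$ with $0\le s<1$, then (2) gives
$$(1-s)\big(d(x,y)-d(x,y')\big)=d(y',y)+s\,d(y,y')\ge0.$$
Hence $d_z(M_k,\lambda'_k)\le d(M_k,\lambda'_k)\le d(M_k,\lambda_k)$. It follows that $\overline V(\cdot,M)\le V(\cdot,M)$, and so $T(M)\le\overline T(M)$.

If two arms are Pareto optimal, Lemma B.1 with $U=\{M\}$ forces $M\in H_{\pi^*}$. Then $\overline V(\cdot,M)=0$. ∎

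### B.4 Projections That Are Not Exponential Families

We prove Lemma 4.1 for $d_z$ without (2), when $B$ is compact. Let $g$ be the log-likelihood ratio of $z^\top R$ under $P_x$ against $P_y$. Then $d_z(x,y)=\mathbb E_x[g]$ and $d_z(x',y)=d_z(x',x)+\mathbb E_{x'}[g]$. By Cauchy–Schwarz,
$$d_z(x',y)\ge d_z(x,y)-\Big\|\frac{\mathrm dP_{x'}}{\mathrm dP_x}-1\Big\|_{L^2(P_x)}\|g\|_{L^2(P_x)}.$$
The square of the first norm is $\exp\big(\psi(2\theta_{x'}-\theta_x)-2\psi(\theta_{x'})+\psi(\theta_x)\big)-1$, which tends to $0$ as $x,x'\to m$.

For the second norm, note that $e^{-g}=\mathbb E_x[\mathrm dP_y/\mathrm dP_x\mid z^\top R]$. Thus $\mathbb E_x[e^{-g}]=1$, and Jensen's inequality gives, for $a>0$,
$$\mathbb E_x[e^{ag}]\le\exp\big(\psi(\theta_x+a(\theta_x-\theta_y))-(1+a)\psi(\theta_x)+a\psi(\theta_y)\big).$$
For small $a$, this is bounded uniformly over $z$, $y\in B$ and $x$ near $m$. Since $g^2\le2e^{-g}+2a^{-2}e^{ag}$, the second norm is uniformly bounded too. ∎

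## C Proofs for the Sampling and Stopping Rules

### C.1 A Rule Satisfying (4)

We use the cumulative tracking of Garivier and Kaufmann (2016), with the exploration schedule used by Xue et al. (2026). Put $\tilde w_{k,s}=(1-s^{-1/2})w_{k,s}+s^{-1/2}/K$. At round $t$, pull an arm minimising $N_{k,t-1}-\sum_{s\le t}\tilde w_{k,s}$.

These $K$ numbers sum to $-1$, so the smallest is negative. By induction, every error $N_{k,t}-\sum_{s\le t}\tilde w_{k,s}$ is at most $1$. The errors sum to zero, so each is at least $-K$. Since $\sqrt t\le\sum_{s\le t}s^{-1/2}\le2\sqrt t$, (4) holds with $c=K+2$. ∎

### C.2 Proof of Theorem 4.2

Let $E_t$ be the likelihood ratio of $X$ against $M$ after $t$ rounds, averaged over $X\sim\rho$. Under $\mathbb P_M$, it is a non-negative martingale with $E_0=1$. Whenever $\hat M_t\in\mathcal X^K$, (1) gives
$$\log E_t=\sum_kN_{k,t}\,d(\hat M_{k,t},M_k)-\xi_t.$$
If PreTS stops at time $t$ with a wrong answer, then $M$ is among the alternatives in $V(N_t,\hat M_t)$. Hence $\log E_t\ge V(N_t,\hat M_t)-\xi_t\ge\log(1/\delta)$. By Ville's inequality, this happens for some $t$ with probability at most $\delta$.

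For admissibility, note that $\xi_t\ge0$. Choose a ball $U$ around $M$ such that $d(X'_k,X_k)\le\varepsilon$ for all $X,X'\in U$ and all $k$. When $\hat M_t\in U$, we have $\xi_t\le\varepsilon t-\log\rho(U)$. By Lemma 5.1, $\xi_t\le2\varepsilon t$ from an integrable time onwards. ∎

## D Proofs for the Sample Complexity Upper Bound

### D.1 Proof of Lemma 5.1

Draw the rewards of each arm in advance, and let $\bar R_{k,n}$ be the average of the first $n$ rewards of arm $k$. Let $J$ be the supremum of those $n$ for which $\|\bar R_{k,n}-M_k\|>r$ for some $k$, with $J=0$ if there is none. By Chernoff's bound,
$$\mathbb E[J^2]\le\sum_{k,n}n^2\,\mathbb P\big(\|\bar R_{k,n}-M_k\|>r\big)<\infty.$$
By (4), every count exceeds $J$ once $t\ge S=\lceil c^2(J+c+1)^2\rceil$. ∎

### D.2 Proof of Theorem 5.1

Fix $\varepsilon\in(0,v/5)$, take $r$ from Theorem 4.1, and let $w^*$ maximise $F(\cdot,M)$ on $\Delta_K$. By Lemma 5.1 and admissibility, there is an integrable random integer $S\ge1$ such that
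$$\|\hat M_t-M\|\le r,\qquad c/\sqrt t\le r,\qquad\xi_t\le\varepsilon t\qquad\text{for all }t\ge S.$$

**Step 1: Each late allocation is nearly optimal.** For $s>S$, Theorem 4.1 and the choice of $w_s$ give
$$F(w_s,M)\ge F(w_s,\hat M_{s-1})-\varepsilon\ge F(w^*,\hat M_{s-1})-\varepsilon\ge v-2\varepsilon.$$

**Step 2: The statistic grows at rate $v$.** Let $\bar w_t=\frac1t\sum_{s\le t}w_s$ and $S'=Sv/\varepsilon$. For $t\ge S'$, concavity and $F\ge0$ give
$$v\ge F(\bar w_t,M)\ge(1-S/t)(v-2\varepsilon)\ge v-3\varepsilon.$$
By (4), $\|N_t/t-\bar w_t\|\le r$. Theorem 4.1 then puts $F(N_t/t,\hat M_t)$ within $\varepsilon$ of $F(\bar w_t,M)$.

Define $G_t=F(N_t,\hat M_t)-\xi_t$, with $G_t=-\infty$ when $\hat M_t$ is undefined or outside $\mathcal X^K$. By homogeneity,
$$(v-5\varepsilon)\,t\le G_t\le(v+\varepsilon)\,t\qquad\text{for all }t\ge S'.$$

**Step 3: Bounding the stopping time.** Since $\tau_\delta$ is the first $t$ with $G_t\ge b(\delta)$,
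$$\tau_\delta\le\frac{b(\delta)}{v-5\varepsilon}+S'+1.$$
The variable $S'$ is integrable and does not depend on $\delta$. Hence $\mathbb E_M[\tau_\delta]<\infty$ and
$$\limsup_{\delta\to0}\frac{\mathbb E_M[\tau_\delta]}{\log(1/\delta)}\le\frac1{v-5\varepsilon}.$$

Conversely, on almost every path, $b(\delta)>\max_{t<S'}G_t$ for all small $\delta$. For such $\delta$ we have $\tau_\delta\ge S'$, and so $\tau_\delta\ge b(\delta)/(v+\varepsilon)$. By Fatou's lemma, the lower limit is at least $1/(v+\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. ∎

## E Useful Existing Results

**Chernoff's bound.** Let $\bar R_n$ be the average of $n$ i.i.d. vectors in $\mathbb R^L$ with mean $m$ and a moment generating function that is finite near $0$. For each $r>0$, there is $\kappa>0$ such that $\mathbb P(\|\bar R_n-m\|>r)\le2Le^{-\kappa n}$ for all $n$. Every law in a regular exponential family satisfies the hypothesis.

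**Ville's inequality.** A non-negative martingale with $E_0=1$ satisfies $\mathbb P(\exists t:E_t\ge1/\delta)\le\delta$.

**Wald's identity.** Let $(Y_t)$ be adapted to $(\mathcal F_t)$, with $\mathbb E[\,|Y_t|\mid\mathcal F_{t-1}]$ bounded by a constant. For every integrable stopping time $\tau$,
$$\mathbb E\sum_{t\le\tau}Y_t=\mathbb E\sum_{t\le\tau}\mathbb E[Y_t\mid\mathcal F_{t-1}].$$
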